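# Covert Cycle Stealing in Tandem FIFO Servers: Beyond the Square Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Willie sends a Poisson stream of jobs through two exponential FIFO servers in series and sees only when his jobs enter and leave. Alice runs exponential, non-preemptive jobs on the first server. How many can she complete during $n$ of Willie's busy periods without being detected? For a single server, the known answers are of order at most $\sqrt n$. We show that a second server can break this square root law.

When the first server is the faster one, we prove that the optimal covert throughput over all causal policies is $n^{\gamma+o(1)}$, and we determine $\gamma$. The exponent is always below one and tends to one in heavy traffic. Otherwise the exponent is at most $1/2$, with equality if Alice's service rate is at least half of Willie's at the first server. Together these results give, for all stable rates, a necessary and sufficient condition for the exponent to exceed $1/2$. Exponents close to one also arise in longer exponential lines whose unique bottleneck is heavily loaded and downstream of Alice.

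**Keywords:** Cycle stealing; Covert communication; Tandem queues; Square root law.

## 1 Introduction

Jiang, Nain and Towsley [1] asked how much service an intruder, Alice, can take from a FIFO server without being noticed by its owner, Willie. Let Willie's and Alice's service times be exponential with rates $a$ and $\nu$. They showed that the policy of inserting a job at the end of a busy period yields $\sqrt n$, $\sqrt{n/\log n}$ or $n^{\nu/a}$ covert jobs in $n$ busy periods, according as $a<2\nu$, $a=2\nu$ or $a>2\nu$. Their motivating examples are data centers and network contracts. In such systems a job usually crosses several servers, and the customer measures only the end-to-end behavior.

This paper studies the simplest such system, two exponential servers in series with Alice at the first. The second server changes the answer by a power of $n$. Suppose it holds $m$ jobs. A delay at the first server then reaches Willie only if this backlog runs out before the first server has caught up. Both the frequency of such backlogs and the evidence left by an insertion decay exponentially in $m$. If the evidence decays fast enough, Alice gains by waiting for backlogs of order $\log n$.

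When the first server is the faster one, we find the optimal exponent of $n$. For example, let Willie's service rates be $3$ and $1$, and let $\nu=1$. At arrival rate $\lambda<1$ the exponent is
$$\max\Big\{\frac12,\ \frac{\log 3}{\log (3/\lambda)}\Big\},$$
which is about $0.91$ at $\lambda=0.9$. The result of [1] for the first server alone is $n^{1/3}$. The converse holds against every causal policy and uses a detector that does not depend on the policy. When the first server is not the faster one, the exponent never exceeds $1/2$.

The analysis in [1] rests on reconstructing Willie's service times, which gives an i.i.d. sufficient statistic. Here the reconstruction is impossible, and the observations are hidden Markov even when Alice is absent. For achievability we combine a comparison inequality between hidden states with Harris' correlation inequality. For the converse we build an observable process that can detect a backlog running out too early, and whose mean Alice can only increase.

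Section 2 reviews related work, Section 3 gives the model, and Section 4 describes Alice's policy. Section 5 states the main results and Section 6 collects preliminary lemmas. Sections 7–9 contain the proofs and Section 10 concludes.

Throughout, $C$ is a finite constant that may change from line to line. It does not depend on $n$, $m$ or Alice's policy.

## 2 Related work

The closest work is [1], from which we take the problem, the horizon of $n$ busy periods and the use of the Hellinger distance. Yardi and Bodas [2] and Sahithi, Yardi and Ravi [3] study a single queue whose owner sees one statistic per busy period. For Poisson insertions, [3] proves square root laws and finds their constants. Square root laws also hold for packet insertion [4] and, under a relative entropy constraint, for covert control of fully observed finite Markov decision processes [5]. As in [5], we use a Poisson equation to handle history-dependent policies. Ours must be chosen so that the resulting statistic is observable.

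The square root law originates in steganography and covert communication [6]. It can fail in the presence of a jammer [7], or when the transmitter knows a channel state that is hidden from the warden [8]. In our model the hidden state is the position of Willie's own jobs, and the exponents lie strictly below one.

Inference about queues from end-to-end measurements is treated in [9]. Weber [10] proved that exponential servers in series can be interchanged without changing the law of the output. Tsoucas and Walrand [11] gave a proof by filtering, and Lemma 6.2 uses that idea. The weights in our detector are of Shiryaev–Roberts type [12].

## 3 Model and Background

We make the following assumptions.

1. Willie's jobs arrive as a Poisson process of rate $\lambda$ and visit server 1, then server 2. Their service times are exponential with rates $a$ and $b$, and $\rho:=\lambda/\min(a,b)<1$.
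2. Alice's jobs use only server 1. They are exponential with rate $\nu$ and are not preempted.
3. Both servers are FIFO and initially empty. Service times are independent, and all rates are known to both parties.
4. Willie observes only the times at which his jobs enter server 1 and leave server 2.
5. Alice may use the whole past of both servers and private randomness. She does not learn a service time before it is over.

Let $A_t,B_t,D_t$ count Willie's arrivals, his transfers from server 1 to server 2, and his departures. Let $X_t$ and $Y_t$ be the numbers of his jobs at the two servers. He knows $N_t=X_t+Y_t$. Let $I_t$ indicate that a job of Alice is in service, and let $J_t$ count her completed jobs. Under any causal policy, $A,B,D,J$ have no common jumps, and their intensities in the full filtration are
$$\lambda,\qquad a(1-I_t)\mathbf 1\{X_t>0\},\qquad b\mathbf 1\{Y_t>0\},\qquad \nu I_t. \tag{1}$$
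The converse uses only (1) and the fact that $I$ drops to zero only when a job of Alice completes.

A *Willie busy period* (W-BP) is a maximal interval on which $N>0$. Willie observes $(A,D)$ until the end $T_n$ of the $n$-th W-BP. He tests $H_0$, that Alice is absent, against $H_1$, that she is present. The least possible sum of his false alarm and missed detection probabilities is $1-\mathrm{TV}_n$, where $\mathrm{TV}_n$ is the total variation distance between the two laws of his observation.

Put $J(n)=J_{T_n}$. An exponent $\eta>0$ is *achievable* if some sequence of policies satisfies
$$\mathrm{TV}_n\to0\qquad\text{and}\qquad \mathbb P_1\big(J(n)\ge n^\eta\big)\to1 .$$
The *covert exponent* $\gamma^*$ is the supremum of the achievable exponents. We ask for throughput with high probability because a general policy can inflate its mean by attacking openly with small probability; compare [5, Theorem 5].

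Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. We use the standard bounds $\mathrm{TV}\le\sqrt{2H^2}$ and $H^2(P^{\otimes k},Q^{\otimes k})\le kH^2(P,Q)$. Also, $(\sqrt{1+z}-1)^2\le\min(z^2,|z|)$ for $z\ge-1$. Hence, if $|dQ/dP-1|\le Z_1+Z_2$ with $Z_1,Z_2\ge0$, then
$$H^2(P,Q)\le 2\big(\mathbb E_PZ_1^2+\mathbb E_PZ_2^p\big),\qquad 1\le p\le2. \tag{2}$$

## 4 Insert-Behind-Backlog Policy

The *Insert-Behind-Backlog* (IBB) policy has parameters $m\ge1$, $q\in[0,1]$ and $k$. Starting from the empty system, Alice waits until $(X,Y)=(0,m)$ and then inserts one job with probability $q$. This moment opens a *window*. The window closes the first time that $N=0$ and at least one Willie job has arrived since it opened. By FIFO her job has then finished, so the system is empty. She repeats this $k$ times and stops.

Let $P_{x,y}$ be the law of $(A,D)$ on $[0,\infty)$ started from $(x,y)$ without Alice. Let $P=P_{0,m}$. Let $P'$ be the corresponding law with one job of Alice in service at time $0$ and no further insertions. Put $P_q=(1-q)P+qP'$.

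## 5 Main Results

Define
$$c(u,\theta)=\tfrac12\big[\lambda(u^2-1)+b(\theta^{-2}-1)\big],$$
$$\theta_*=\min\Big\{\theta\in(0,1]:\ c(u,\theta)\le\min\{\nu,\ a(1-\theta/u)\}\ \text{ for some }u\ge1\Big\}. \tag{3}$$
We will see that, for $a>b$, the evidence left by one insertion behind a backlog $m$ decays like $\theta_*^{2m}$, apart from a contribution from very long jobs. The two constraints in (3) correspond to the time when Alice's job is in service and the time when server 1 is catching up. If $a\big(1-\sqrt{b/(b+2\nu)}\big)\ge\nu$, then simply $\theta_*^2=b/(b+2\nu)$.

Let $\alpha=\nu/b$, and put
$$\kappa_1=\frac{\log\theta_*}{\log\rho},\qquad \kappa_2=\frac{(1-\alpha)\log(1-\alpha)}{\log\rho}\quad(\text{for }\alpha<\tfrac12),$$
$$\gamma=\max_{0\le s\le1}\ \min\Big\{s,\ \ \frac s2+(1-s)\kappa_1,\ \ s\alpha+(1-s)\kappa_2\Big\}. \tag{4}$$
The third term is omitted when $\alpha\ge1/2$. In that case
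$$\gamma=\max\Big\{\frac12,\ \frac{\log\theta_*^2}{\log(\rho\,\theta_*^2)}\Big\}.$$

**Theorem 5.1 (Covert exponent upstream of the bottleneck).** *Let $\lambda<b<a$ and $\nu>0$. Then $\gamma^*=\gamma$. More precisely:*

*(i) Every $\eta\in(0,\gamma)$ is achievable by IBB policies.*

*(ii) For every $\varepsilon>0$ there are detectors, not depending on Alice's policy, whose false alarm probability tends to zero and which satisfy, for all large $n$ and every causal policy,*
$$\mathbb E_1\big[J(n);\ \text{no alarm}\big]\le n^{\gamma+\varepsilon}.$$

By Markov's inequality, a policy that completes $n^{\gamma+2\varepsilon}$ jobs with high probability is therefore detected with high probability.

**Theorem 5.2 (Alice at the bottleneck).** *Let $\lambda<a\le b$. Then $\min(1/2,\nu/a)\le\gamma^*\le1/2$, and statement (ii) holds with $1/2$ in place of $\gamma$. In particular, $\gamma^*=1/2$ if $\nu\ge a/2$.*

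**Corollary 5.3 (When the square root law fails).** *For all rates with $\rho<1$ we have $\gamma^*<1$, and*
$$\gamma^*>\tfrac12\quad\Longleftrightarrow\quad\theta_*^2<\rho\ \text{ and }\ \lambda+\nu>b .$$
*For fixed $a>b$ and $\nu>0$, $\gamma^*\to1$ as $\lambda\uparrow b$.*

The last result shows that the effect is not special to two servers.

**Proposition 5.4 (Longer lines).** *Consider exponential FIFO servers in series with rates $\mu_1,\dots,\mu_d$, observed end to end. Let $j$ be the unique slowest server, and let Alice use a server $i<j$. There is $\kappa_0>0$, depending only on $\nu$ and the service rates, such that $\gamma^*\ge1-\kappa_0^{-1}\log(\mu_j/\lambda)$ for every $\lambda<\mu_j$.*

## 6 Preliminary results

The first three lemmas are proved in Appendices A–C.

**Lemma 6.1 (Properties of $\theta_*$).** *Suppose $\lambda<a$.*

*(a) The minimum in (3) is attained at a point $(u_*,\theta_*)$ with $b/(b+2\nu)\le\theta_*^2<1$. This point is a limit of points with $u>1$ and $\theta<1$ at which the inequality in (3) is strict.*

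*(b) If $a\le b$, then $\theta_*^2\ge\rho$.*

*(c) Put $c=c(u_*,\theta_*)$, $\tilde\lambda=\lambda u_*^2$, $\tilde a=a\theta_*/u_*$ and $\tilde b=b/\theta_*^2$. There are $\sigma_1,\sigma_2,\chi\ge0$ such that*
$$\sigma_1\tilde b+\sigma_2(\tilde b-\tilde a)=1,\qquad \sigma_1\tilde\lambda+\sigma_2(\tilde\lambda-\tilde a)=\chi, \tag{5}$$
$$\sigma_1(\nu-c)=\sigma_2(a-\tilde a-c)=\chi\log u_*=0. \tag{6}$$
*If $\sigma_2>0$, then $\tilde b>\tilde a$.*

**Lemma 6.2 (Comparison of hidden states).** *Let $a>b$ and $\Lambda=a/(a-b)$. For $0\le y\le k\le N$, we have $P_{N-y,y}\le\Lambda P_{N-k,k}$ as measures.*

Taking $k=N$ shows that, when $a>b$, under $H_0$ and from any state with $N\ge1$,
$$\mathbb P(\text{no departure within time }t)\le\Lambda e^{-bt}. \tag{7}$$

**Lemma 6.3 (Emptying time).** *In a stable line of exponential servers without Alice, there are $s_0>0$ and $C$ such that the time $T$ to empty from any state with $k$ jobs satisfies $\mathbb Ee^{s_0T}\le C^{1+k}$. In particular, $\mathbb ET\le C(1+k)$.*

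**Lemma 6.4 (Windows).** *Let $a>b$, $1\le m=O(\log n)$ and $k=\lfloor n\rho^m/\log^2n\rfloor$. Under IBB, all $k$ windows close before $T_n$ with probability tending to one. Moreover,*
$$\mathrm{TV}_n\le\min\Big\{\sqrt{2kH^2(P,P_q)},\ k\,\mathrm{TV}(P,P_q)\Big\}.$$

*Proof.* Without Alice, the stationary law is proportional to $(\lambda/a)^x(\lambda/b)^y$. So the mean time spent in $(0,m)$ during one W-BP is $\rho^m/\lambda$. Once this state is reached, the W-BP ends within mean time $Cm$ by Lemma 6.3. The state is therefore reached with probability at least $\rho^m/(Cm)$. At most two W-BPs end in each window. Hence the $k$ windows take $k(2+Cm\rho^{-m})=o(n)$ W-BPs on average, and Markov's inequality gives the first claim.

Now reveal to Willie the times at which the windows open. His observation splits into independent pieces. The pieces outside the windows have the same law under both hypotheses. The $k$ windows are i.i.d., with law $P$ or $P_q$ stopped at the closing time, which is a function of the observation. Data processing gives the second claim. ∎

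## 7 Proofs of achievability

### 7.1 The effect of one insertion

Let $\beta=1/(1-\alpha)$ if $\alpha<1/2$, and $\beta=2$ otherwise.

**Lemma 7.1.** *Let $a>b$, $\theta>\theta_*$ and $1\le p<\beta$. Then $P'\ll P$, and $|dP'/dP-1|\le Z_1+Z_2$, where*
$$\mathbb E_PZ_1^2\le C\theta^{2m},\qquad \mathbb E_PZ_2^p\le C(1+p\alpha)^{-m}.$$

*Proof.* **Coupling.** Drive two systems, both started at $(0,m)$, by the same arrivals and by the same Poisson processes $S$ and $R$ of potential services, with rates $a$ and $b$. Let $\xi$ be an independent exponential time of rate $\nu$. The system $(X,Y)$ has no Alice. The system $(X',Y')$ ignores the points of $S$ in $[0,\xi]$. Thus $X'\ge X$. Let $t_j$ be the $j$-th departure time of the unprimed system. In both systems the first $m$ departures are the first $m$ points of $R$.

Let $E_*=\{\xi>t_m\}$. Outside $E_*$, the two observations agree until $Y'$ first vanishes, which happens at some $t_j$ with $j\ge m$. If $Y_{t_j}=0$ as well, they agree forever. Otherwise we say that $E_{j,k}$ occurs, where $k=Y_{t_j}\ge1$.

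It suffices to prove the following for each of the two systems. The law of its observation, restricted to $\bigcup E_{j,k}$, is at most $Z_1\,dP$, and restricted to $E_*$ it is at most $Z_2\,dP$.

**The events $E_{j,k}$.** After time $\xi$, the two first queues stay equal once they meet. So on $E_{j,k}$ we have $X'>X\ge0$ on $[\xi,t_j]$. Every point of $S$ in $(\xi,t_j]$ is then a transfer in the primed system, which gives $S(\xi,t_j]=j-m$.

Fix an observed history $h$ on $[0,t_j]$. Let $Y^h$ be $m$, plus the transfers produced by $S$ and the arrivals of $h$, minus the departures of $h$. Consider the events
$$F=\{Y^h\ge1\text{ on }[0,t_j),\ Y^h_{t_j}\ge k\},\qquad G=\{\xi\le t_j,\ S(\xi,t_j]\le j-m\}.$$
On $F$, the departures of $h$ are produced exactly when they are the first $j$ points of $R$. This has density $b^je^{-bt_j}$, whatever $(S,\xi)$ is. Hence, with a factor $\omega(h)$ depending only on $h$,
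$$\mathbb P(E_{j,k}\mid h)\le\omega(h)\,\mathbb P(F\cap G),\qquad \mathbb P(Y_{t_j}\ge k\mid h)\ge\omega(h)\,\mathbb P(F).$$
On the right-hand sides, $h$ is fixed and $(S,\xi)$ has its unconditional law.

For each $\xi$, the event $F$ is increasing in $S$ and $G$ is decreasing in $S$. By Harris' inequality [13, Theorem 20.4], such events of a Poisson process are negatively correlated. Writing $z_j=\mathbb P(G)$, which is a function of $t_j$, we get
$$\mathbb P(E_{j,k}\mid h)\le z_j\,\mathbb P(Y_{t_j}\ge k\mid h). \tag{8}$$

On $E_{j,k}$, with $N=N_{t_j}$, the two systems continue with laws $P_{N-k,k}$ and $P_{N,0}$. By Lemma 6.2, both are at most $\Lambda P_{N-y,y}$ for every $y\ge k$. Together with (8), this bounds either observation law on $E_{j,k}$ by $\Lambda z_j\mathbf 1\{k\le N_{t_j}\}\,dP$. We may therefore take
$$Z_1=\Lambda\sum_{j\ge m}N_{t_j}z_j .$$

By Lemma 6.1(a), after decreasing $\theta$ if necessary, we can choose $u>1$ and $c_1$ with $\theta<1$ and $c(u,\theta)<c_1<\min\{\nu,a(1-\theta/u)\}$. Chernoff's bound gives
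$$z_j\le(u/\theta)^{j-m}\int_0^{t_j}\nu e^{-\nu s-a(1-\theta/u)(t_j-s)}ds\le C(u/\theta)^{j-m}e^{-c_1t_j}.$$
Since $j-m=A_{t_j}-N_{t_j}$ and $Nu^{-N}$ is bounded,
$$N_{t_j}z_j\le C\theta^m\,u^{A_{t_j}}\theta^{-j}e^{-c_1t_j}.$$
Choose $\theta_1<\theta$ with $c(u,\theta_1)\le c_1$. By (1), $(u^{A_t}\theta_1^{-D_t}e^{-c_1t})^2$ is a supermartingale. So the $L^2$ norm of $N_{t_j}z_j$ is at most $C\theta^m(\theta_1/\theta)^j$. Summing over $j$ proves the bound on $Z_1$.

**The event $E_*$.** The unprimed observation law on $E_*$ is $e^{-\nu t_m}dP$. Given $\xi=s>t_m$, the primed system has no departure in $(t_m,s]$ and then continues with law $P_{N_s,0}$.

Let $t'$ be the later of $t_m$ and the first arrival time. Given its observed history up to $t_m$ and the arrivals, the unprimed system has no departure in $(t_m,s]$ with probability at least $e^{-b(s-t')^+}$. Its subsequent law is then at least $P_{N_s,0}/\Lambda$, by Lemma 6.2. The primed observation law on $E_*$ is therefore at most
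$$\Lambda\int_{t_m}^{t_{m+1}}\nu e^{-\nu s+b(s-t')^+}ds\;dP .$$
So for both systems we may take
$$Z_2=\Lambda e^{-\nu t_m}\Big(1+\int_0^{t_{m+1}-t'}\nu e^{(b-\nu)s}ds\Big).$$
We have $p(b-\nu)<b$. By (7), the bracket has a bounded $p$-th moment given the past at $t'$. Finally, $\mathbb Ee^{-p\nu t_m}=(1+p\alpha)^{-m}$. ∎

### 7.2 Proof of Theorem 5.1(i)

Let $s$ attain the maximum in (4), and let $0<\eta<\eta'<\gamma$. Take
$$m=1+\Big\lfloor\frac{(1-s)\log n}{\log(1/\rho)}\Big\rfloor,\qquad q=n^{\eta'-s},$$
and $k=n^{s-o(1)}$ as in Lemma 6.4. Since $kq=n^{\eta'-o(1)}$, Alice completes at least $n^\eta$ jobs with probability tending to one. By (2) and Lemma 7.1,
$$kH^2(P,P_q)\le Cn^s\big[q^2\theta^{2m}+q^p(1+p\alpha)^{-m}\big].$$

Evaluate the two terms at $\theta=\theta_*$ and $p=\beta$. The first has exponent $2[\eta'-s/2-(1-s)\kappa_1]<0$. If $\alpha\ge1/2$, the second is at most the first, by Lemma 6.1(a). If $\alpha<1/2$, then $1+\beta\alpha=\beta$, and the second has exponent $\beta[\eta'-s\alpha-(1-s)\kappa_2]<0$.

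Both exponents remain negative for $\theta>\theta_*$ and $p<\beta$ close enough to these values. Lemma 6.4 then gives $\mathrm{TV}_n\to0$. ∎

### 7.3 Proof of the lower bound in Theorem 5.2

This is the argument of [1]. Alice inserts a job with probability $q$ at the start of each of Willie's idle periods. Reveal all transfer times to Willie. The cycles are then i.i.d., and each has likelihood ratio
$$1+qe^{-\nu V}\Big(\int_0^U\nu e^{(a-\nu)s}ds-1\Big).$$
Here $V$ is the idle time and $U$ is the time that the first job spends at server 1. Under $H_0$, $U$ is exponential with rate $a$. So the bracket is in $L^p$ whenever $p(a-\nu)<a$. For such $p\in[1,2]$, (2) gives $\mathrm{TV}_n\to0$ if $nq^p\to0$. Every exponent below $\min(1/2,\nu/a)$ is thus achievable. ∎

## 8 Proof of the converse

We prove Theorem 5.1(ii) and the converse in Theorem 5.2 together. Fix a small $\delta>0$, on which constants $C$ may now depend. Put
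$$K_m=n\rho^m,\qquad L_m=n^\delta(m+1)^3K_m,\qquad M=\lfloor\log n/\log(1/\rho)\rfloor.$$
We write $F\lesssim G$ if $F\le n^{C'\delta}G$ for large $n$, uniformly in $m\le M$ and in the policy, with $C'$ depending only on the rates.

Willie runs the three alarms described below. Let $\tau$ be the earlier of $T_n$ and the first alarm, and put
$$O_m=\mathbb E_1\int_0^\tau I_t\mathbf 1\{N_t=m\}\,dt .$$
By (1), $\mathbb E_1J_\tau=\nu\sum_mO_m$. Each alarm gives one bound on $O_m$.

### 8.1 The occupancy alarm

This alarm rings at the first time $\tau_1$ at which, for some $m\ge0$, the total time spent with $N=m$ reaches $L_m$. Under $H_0$, the product form shows that the mean of this time up to $T_n$ is at most $(m+1)K_m/\lambda$. The false alarm probability is therefore $O(n^{-\delta})$. Under every policy,
$$O_m\le L_m. \tag{9}$$
The stopping time $\tau_1$ is bounded. Up to a bounded time, each process below is dominated by $C^{1+A_t}$ for fixed $n$. This justifies all uses of optional stopping.

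### 8.2 The starvation alarm

Write $(u,\theta)=(u_*,\theta_*)$, $c=c(u,\theta)$ and $W_t=u^{A_t}\theta^{-D_t}e^{-(c+\delta)t}$. By (1), $\mathbb EW_t^2\le e^{-2\delta t}$ under any policy. Fix $m\le M$. Willie can compute the process $w$ defined by $w_0=0$ and
$$dw=\big[\mathbf 1\{N=m\}-(c+\delta)w\big]dt+(u-1)w_-\,dA+(\theta^{-1}-1)w_-\,dD .$$
The drift of $w^2$ is at most $2w\mathbf 1\{N=m\}-2\delta w^2\le\delta^{-1}\mathbf 1\{N=m\}-\delta w^2$. So, under any policy and for any stopping time $\sigma\le\tau_1$,
$$\mathbb Ew_\sigma^2+\delta\,\mathbb E\int_0^\sigma w_t^2\,dt\le L_m/\delta. \tag{10}$$

**Two potentials.** For a function $\phi(x,y)$, put $\nabla\phi=\mathbf 1\{x>0\}[\phi(x-1,y+1)-\phi(x,y)]$ and
$$\mathcal L\phi=\lambda[\phi(x+1,y)-\phi]+a\nabla\phi+b\mathbf 1\{y>0\}[\phi(x,y-1)-\phi],$$
$$\mathcal K\phi=\lambda[u\phi(x+1,y)-\phi]+a\nabla\phi+b\mathbf 1\{y>0\}[\theta^{-1}\phi(x,y-1)-\phi]-(c+\delta)\phi .$$
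In the system without Alice, let $\zeta$ be the first time that $Y=0$, and define
$$f(x,y)=\mathbb E_{x,y}\int_0^\zeta W_t\,dt,\qquad g(x,y)=\mathbb E_{x,y}\int_0^\zeta\mathbf 1\{N_t=m\}f(X_t,Y_t)\,dt .$$
Both vanish at $y=0$. For $y\ge1$, first-step analysis gives $\mathcal Kf=-1$ and $\mathcal Lg=-\mathbf 1\{x+y=m\}f$. Before $\zeta$, the process $N$ is a random walk with rates $\lambda$ and $b$. Hence
$$0\le f\le1/\delta,\qquad 0\le g(x,y)\le C\rho^{(m-x-y)^+}. \tag{11}$$

Couple two copies started at $(x,y)$ and $(x-1,y+1)$ with the same Poisson clocks. Until the first copy has $Y=0$, they share $A$, $D$ and $N$, and the second has at least as many jobs at server 2. This shows that $\nabla f\ge0$, and then that $\nabla g\ge0$. The difference at server 2 stays equal to one while the first copy has $X\ge1$. Since $f(\cdot,1)\ge c_0:=(\lambda+a+b+c+\delta)^{-1}$,
$$\nabla f(x,y)\ge c_0\,\mathbb E_{x,y}\big[W_\zeta;\ X\ge1\text{ on }[0,\zeta]\big]. \tag{12}$$

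**The statistic.** Put
$$\Psi_t=w_tf(X_t,Y_t)+g(X_t,Y_t),\qquad \psi_t=a\big[w_t\nabla f(N_t,0)+\nabla g(N_t,0)\big].$$
Both are nonnegative, $\Psi_0=0$, and Willie can compute $\psi$. Under any policy, the drift of $\Psi$ is
$$\mathbf 1\{N=m\}f+w\mathcal Kf+\mathcal Lg-aI(w\nabla f+\nabla g)=\psi\mathbf 1\{Y=0\}-w\mathbf 1\{Y>0\}-aI(w\nabla f+\nabla g).$$
Willie does not see $\mathbf 1\{Y>0\}$, but $b\mathbf 1\{Y>0\}$ is the intensity of $D$. He therefore forms
$$\Phi_t=\int_0^t\psi_s\,ds-\frac1b\int_{(0,t]}(\psi+w)_{s-}\,dD_s,$$
whose drift is $\psi\mathbf 1\{Y=0\}-w\mathbf 1\{Y>0\}$. Comparing the two drifts gives
$$\Phi_t=\Psi_t+\int_0^taI_s(w_s\nabla f+\nabla g)\,ds+\mathcal M_t, \tag{13}$$
where $\mathcal M$ is a martingale. Every contribution of Alice to the integral is nonnegative, so her insertions cannot cancel one another.

The alarm rings when, for some $m\le M$, the corresponding $\Phi$ reaches $h_m=n^\delta\sqrt{L_m}$.

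**False alarms.** The martingale $\mathcal M$ jumps at rate at most $\lambda+a+b$. By (11), its jumps are at most $C(w+\rho^{(m-N)^+})$. Also,
$$\int_0^{\tau_1}\rho^{2(m-N_t)^+}dt\le\sum_l\rho^{2(m-l)^+}L_l\le CL_m .$$
Under $H_0$ the integral in (13) vanishes. So (10) gives $\mathbb E_0\Phi_\sigma^2\le CL_m$ for every stopping time $\sigma\le\tau_1$. Apply this at the earlier of $\tau_1$ and the hitting time of $h_m$. The alarm rings before $\tau_1$ with probability $O(Mn^{-2\delta})$.

**The bound on $O_m$.** Since $\Phi$ has no upward jumps, $\Phi_\tau\le h_m$. By (13),
$$\mathbb E_1\int_0^\tau aI_tw_t\nabla f\,dt\le h_m. \tag{14}$$
Define
$$\Gamma(x,y)=\mathbb E^{\rm bl}_{x,y}\int_0^\infty e^{-\nu t}W_t\,a\nabla f(X_t,Y_t)\,dt,$$
where $\mathbb E^{\rm bl}$ refers to the system with server 1 permanently blocked. This function is bounded and nonnegative, and it solves $(\mathcal K-a\nabla-\nu)\Gamma=-a\nabla f$.

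The process $I_tw_t\Gamma(X_t,Y_t)$ therefore has drift $I(\mathbf 1\{N=m\}\Gamma-aw\nabla f)$, plus nonnegative jumps when Alice starts a job. By (14) and (10),
$$O_m\min_{x+y=m}\Gamma(x,y)\le h_m+C\,\mathbb E_1w_\tau\le Ch_m .$$

The next lemma is proved in Appendix D.

**Lemma 8.1.** *For small $\delta$, we have $\Gamma(x,y)\ge c_\delta\,\theta_*^ye^{-C'\delta y}$ for all $x,y\ge0$. Here $c_\delta>0$, and $C'$ depends only on the rates.*

Since $y\le m=O(\log n)$, we conclude that
$$O_m\lesssim\theta_*^{-m}\sqrt{K_m}. \tag{15}$$

### 8.3 The gap alarm

This alarm is used only when $a>b$ and $\alpha<1/2$, so that $\beta=1/(1-\alpha)$. For $m\le M$, define $z$ by $z_0=0$ and
$$dz=\big[\mathbf 1\{N=m\}-(\beta\nu+\delta)z\big]dt+(\beta-1)z_-\,dD .$$
Since $b(\beta-1)=\beta\nu$, the drift of $z$ is at most $\mathbf 1\{N=m\}-\delta z$. Hence $\mathbb E\int_0^{\tau_1}z_t\,dt\le L_m/\delta$.

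At each arrival or departure time $t$ with $N_t\ge1$, Willie starts a timer of length $b^{-1}\log^+(n^\delta L_m/z_t)$. The alarm rings if a timer expires before the next departure.

Under $H_0$, by (7), a timer started at $t$ rings with conditional probability at most $\Lambda z_t/(n^\delta L_m)$. The sum of $z_t$ over the arrival and departure times up to $\tau_1$ has mean at most $CL_m$. So the alarm rings before $\tau_1$ with probability $O(Mn^{-\delta})$.

We claim that
$$O_m\lesssim K_m^\alpha\,\beta^{m/\beta}. \tag{16}$$
If $K_m<\beta^m$, this follows from (9), because $\alpha+1/\beta=1$. Suppose then that $K_m\ge\beta^m$. Condition on the past at a time $t<\tau$ with $I_t=1$, $N_t=m$ and $Y_t=y$.

With probability bounded below, the next jump of $(A,D,J)$ is an arrival in $(t+1,t+2)$. At that moment $z\ge c_2$, for a constant $c_2\in(0,1]$. While Alice's job lasts, server 2 then releases its $y$ jobs in an Erlang time $T$, and no further departure occurs. At the last of these departures, or at the arrival if $y=0$, we have $N\ge1$ and $z\ge c_2\beta^ye^{-(\beta\nu+\delta)T}$. The timer started then has length at most
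$$T'=\frac1b\Big[\log\frac{n^\delta L_m}{c_2\beta^y}+(\beta\nu+\delta)T\Big]\ge0 .$$
Given $T$, her job outlasts $T+T'$ with probability $e^{-\nu(T+T')}$. In that case $\tau\le t+2+T+T'$. Thus
$$\mathbb E_1\big[e^{-\delta(\tau-t)}\mid\text{past}\big]\ge C^{-1}\mathbb Ee^{-(\nu+\delta)(T+T')}\gtrsim(\beta^y/K_m)^\alpha(1+\alpha\beta)^{-y}\ge K_m^{-\alpha}\beta^{-m/\beta},$$
where we used $b+\beta\nu=\beta b$ and $1+\alpha\beta=\beta$. Multiply by $I_t\mathbf 1\{N_t=m,\ t<\tau\}$, take expectations and integrate over $t$. Since $\int_0^\tau e^{-\delta(\tau-t)}dt\le1/\delta$, we obtain (16).

### 8.4 Conclusion of the proof

The total false alarm probability tends to zero. By (9), $\sum_{m>M}O_m\lesssim1$. For $m\le M$, write $K_m=n^s$ with $s\in[0,1]$. The bounds (9), (15) and (16) become
$$O_m\lesssim n^s,\qquad O_m\lesssim n^{s/2+(1-s)\kappa_1},\qquad O_m\lesssim n^{s\alpha+(1-s)\kappa_2},$$
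the last being available when $a>b$ and $\alpha<1/2$.

If $a>b$, then $\mathbb E_1J_\tau\lesssim n^\gamma$. If $a\le b$, then $\kappa_1\le1/2$ by Lemma 6.1(b), and so $\mathbb E_1J_\tau\lesssim\sqrt n$. When no alarm rings, $J(n)=J_\tau$. Taking $\delta$ small proves both converses. ∎

## 9 Proofs of Corollary 5.3 and Proposition 5.4

*Proof of Corollary 5.3.* If $a\le b$, then $\gamma^*\le1/2$ and $\theta_*^2\ge\rho$, so both sides of the equivalence are false. Let $a>b$. The minimum in (4) is at most $s$, and at $s=1$ it is at most $1/2$. Hence $\gamma<1$.

For $\gamma>1/2$ we need $s\in(1/2,1)$. The second term in (4) then exceeds $1/2$ exactly when $\kappa_1>1/2$, that is, when $\theta_*^2<\rho$. If $\alpha<1/2$, the third term exceeds $1/2$ for some such $s$ exactly when $\alpha+\kappa_2>1$. This is equivalent to $1-\alpha<\rho$, that is, to $\lambda+\nu>b$. If $\alpha\ge1/2$, this last condition follows from $\rho>\theta_*^2\ge1/(1+2\alpha)\ge1-\alpha$.

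Finally, $\theta_*$ is nondecreasing in $\lambda$, and it is below one at $\lambda=b$ by Lemma 6.1(a). So $\kappa_1$ and $\kappa_2$ tend to infinity as $\lambda\uparrow b$, and $\gamma\to1$. ∎

*Proof of Proposition 5.4.* Use IBB with $q=1$, opening a window when server $j$ holds $m$ jobs and all other servers are empty. The proof of Lemma 6.4 uses only the product form and Lemma 6.3. It therefore applies with $\rho=\lambda/\mu_j$.

Couple the systems with and without the inserted job by common clocks. Let $T$ be the first time at which her job has finished and servers $1,\dots,j-1$ are empty in the system with her job. By monotonicity, they are then empty in both systems. Let $t_m$ be the time of the $m$-th service at server $j$, which is independent of $T$. If $T\le t_m$, the two systems have identical outputs.

The time $T$ increases stochastically with $\lambda$, and the upstream line is still stable at $\lambda=\mu_j$. When her job ends, at time $\xi$, that line holds at most $A_\xi$ jobs. Lemma 6.3 and Jensen's inequality thus give $\mathbb Ee^{sT}\le C$, for some $s>0$ that does not depend on $\lambda$. Hence
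$$\mathrm{TV}(P,P')\le\mathbb P(T>t_m)\le Ce^{-\kappa_0m},\qquad \kappa_0=\log(1+s/\mu_j).$$
Take $m=\lceil\kappa_0^{-1}\log n\rceil$. Then $k\,\mathrm{TV}(P,P')\to0$. If $\log(1/\rho)<\kappa_0$, then $k=n^{1-\kappa_0^{-1}\log(1/\rho)-o(1)}$, as required. Otherwise there is nothing to prove. ∎

## 10 Concluding remarks

The square root law for cycle stealing does not extend from one server to servers in series. Upstream of a heavily loaded exponential bottleneck, an intruder can covertly complete almost linearly many jobs. For two servers we have found exactly when the exponent exceeds $1/2$, and its value whenever it does.

Our results identify exponents only, not constants or logarithmic factors. One two-server regime remains open: for $a\le b$ and $\nu<a/2$ we have shown only that $\nu/a\le\gamma^*\le1/2$. For longer lines we have only a lower bound. An exact answer there would need a substitute for (13), since the idleness of an intermediate server does not directly determine the departure intensity.

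## Appendix A: Proof of Lemma 6.1

(a) The feasible set contains $(1,1)$. It is compact because $c\le\nu$, which also gives $\theta^2\ge b/(b+2\nu)$. In the coordinates $(\log u,\log\theta)$, both constraint functions, $c-\nu$ and $h:=c-a+a\theta/u$, are strictly convex.

At $(u,\theta)=(1+s,1-s^2)$ we have $c=\lambda s+O(s^2)$ and $a(1-\theta/u)=as+O(s^2)$. This point is strictly feasible for small $s>0$, so $\theta_*<1$. The segment joining it to a minimizer supplies the approximating points.

(b) Let $z=\theta_*^2$. By the AM–GM inequality, $\lambda u^2+2a\theta/u\ge3(\lambda a^2\theta^2)^{1/3}$. So $h\le0$ and $b\ge a$ imply
$$3(\rho z)^{1/3}+z^{-1}-3-\rho\le0 .$$
The left side is strictly decreasing in $z\in(0,1]$. At $z=\rho=t^3$ it equals $t^{-3}(1-t^2)(1+t^2+t^4-3t^3)$, which is nonnegative. Hence $z\ge\rho$.

(c) Equations (5) and (6) are the Karush–Kuhn–Tucker conditions for minimizing $\log\theta$ subject to $c\le\nu$, $h\le0$ and $\log u\ge0$. They apply by (a). If $\sigma_2>0$, then $h$ vanishes both at $(1,1)$ and at $(u_*,\theta_*)$. Strict convexity gives
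$$(\tilde\lambda-\tilde a)\log u_*+(\tilde a-\tilde b)\log\theta_*>0 .$$
If $\tilde a\ge\tilde b$, this forces $\tilde\lambda>\tilde a$ and $u_*>1$. Then $\chi>0$ by (5), contradicting (6). ∎

## Appendix B: Proof of Lemma 6.2

Fix a path of $(A,D)$ on a finite interval $[0,T]$, with $N\ge0$ throughout. For $0\le y\le N_t$, let $\ell_t(y)$ be the density of its departure times in $(t,T]$, given the arrivals and $Y_t=y$. Then $\ell_T=1$. Between observed events,
$$-\dot\ell(y)=a\mathbf 1\{y<N\}[\ell(y+1)-\ell(y)]-b\mathbf 1\{y>0\}\ell(y).$$
At an arrival, $\ell_{t-}(y)=\ell_t(y)$. At a departure, $\ell_{t-}(y)=b\mathbf 1\{y>0\}\ell_t(y-1)$.

Put $e(y)=b^{-y}[\ell(y)-\ell(y-1)]$, with the conventions $\ell(-1)=0$ and $e(N+1)=0$. Between events,
$$-\dot e(0)=ab\,e(1),$$
$$-\dot e(y)=ab\,e(y+1)-(a+b)e(y)-\mathbf 1\{y=1\}e(0),\qquad 1\le y\le N.$$
At an arrival, $e_{t-}(y)=e_t(y)$ for $y\le N_{t-}$. At a departure, $e_{t-}(y)=\mathbf 1\{y>0\}e_t(y-1)$. Finally, $e_T=(1,0,\dots,0)$.

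All these relations are symmetric in $a$ and $b$. Let $\hat\ell\ge0$ be the likelihood for the system with the two rates exchanged, and let $r=b/a<1$. Then
$$\ell(y)-\ell(y-1)=r^y[\hat\ell(y)-\hat\ell(y-1)].$$
Summing gives $\ell(k)=U(k)-rU(k-1)$, where $U(k)=\sum_{y=0}^kr^y\hat\ell(y)$ is nonnegative and nondecreasing. For $y\le k$, therefore,
$$\ell(y)\le U(y)\le U(k)\le\ell(k)/(1-r).$$
This proves the inequality on every finite horizon. The monotone class theorem extends it to $[0,\infty)$. ∎

## Appendix C: Proof of Lemma 6.3

Let $Q_l$ be the number of jobs at the first $l$ of the $d$ servers, with $Q_0=0$. When server $l$ is idle, $Q_l=Q_{l-1}$. So the drift of $Q_l^2$ is at most $-2(\mu_l-\lambda)Q_l+2\mu_lQ_{l-1}+C$.

For small $\epsilon>0$, the function $V=\sum_l\epsilon^lQ_l^2$ therefore has drift at most $C-Q_d/C$. Its square root is a norm of the state. It has bounded jumps, and by concavity its drift is at most a negative constant outside a finite set. For small $\epsilon'>0$, the function $e^{\epsilon'\sqrt V}$ then satisfies the geometric drift condition. After uniformization, this gives $\mathbb E_xe^{s_0T}\le Ce^{\epsilon'\sqrt{V(x)}}$ for some $s_0>0$ [14, Chapter 15]. The bound on the mean follows from Jensen's inequality. ∎

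## Appendix D: Proof of Lemma 8.1

Write $(u,\theta)=(u_*,\theta_*)$. Let $\mathbb E^s$ refer to the system started at $(x,y)$ with server 1 blocked until time $s$. Let $\zeta$ now be the first time, at or after $s$, at which $Y=0$. Put $F=\{X\ge1\text{ on }[s,\zeta]\}$. By (12),
$$\Gamma(x,y)\ge ac_0\int_0^\infty e^{-\nu s}\,\mathbb E^s[W_\zeta;F]\,ds. \tag{17}$$

Change the rates to $(\tilde\lambda,\tilde a,\tilde b)$ from Lemma 6.1(c). Let $T_0$ be the time spent with $Y=0$ before $\zeta$. On $F$, the density of the original law with respect to the new one is
$$u^{-2A_\zeta}(u/\theta)^{B_\zeta}\theta^{2D_\zeta}\exp\big\{2c\zeta-(a-\tilde a)(\zeta-s)-(\tilde b-b)T_0\big\}.$$
Since $D_\zeta-B_\zeta=y$ and $A_\zeta-B_\zeta=X_\zeta-x$, the integrand in (17) equals
$$\theta^y\,\tilde{\mathbb E}^s\Big[u^{-(X_\zeta-x)}\exp\big\{-(\nu-c)s-(a-\tilde a-c)(\zeta-s)-\delta\zeta-(\tilde b-b)T_0\big\};F\Big]. \tag{18}$$

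Take $s\in[(\sigma_1+\delta)y,\ (\sigma_1+\delta)y+1]$. We apply the functional law of large numbers to the three driving Poisson processes as $y\to\infty$. These processes do not depend on $x$.

- **If $\sigma_2=0$,** then $\sigma_1=1/\tilde b$. Server 2 empties at a time close to $\sigma_1y<s$. So $\zeta=s$, $T_0=O(\delta y)$, and $X_s-x$ is close to $(\chi+\tilde\lambda\delta)y>0$.
- **If $\sigma_2>0$,** then $(\sigma_1+\delta)\tilde b<1$ for small $\delta$, so $Y_s$ is still of order $y$. After time $s$, $X$ moves at speed $\tilde\lambda-\tilde a$ and $Y$ decreases at speed $\tilde b-\tilde a>0$. By (5), $Y$ reaches zero after a further time close to $\big(\sigma_2-\delta\tilde b/(\tilde b-\tilde a)\big)y$. During this time the fluid path of $X-x$ stays at or above $\tilde\lambda\delta y$, and it ends at $(\chi+O(\delta))y$.

In both cases, for $y\ge y_0(\delta)$ and all $x$, the following hold with probability at least $1/2$: the event $F$ occurs, and
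$$\zeta-s=(\sigma_2+O(\delta))y,\qquad X_\zeta-x=(\chi+O(\delta))y,\qquad T_0=O(\delta y).$$
By (6), the terms in (18) involving $\sigma_1$, $\sigma_2$ and $\chi$ vanish, except for $\delta\zeta=O(\delta y)$. So (18) is at least $\frac12\theta^ye^{-C'\delta y}$, and (17) gives the lemma for $y\ge y_0$.

For $y<y_0$, consider the event that the blocked system has one arrival and $y$ departures in $[0,1]$, and no event in $(1,2]$. Its probability is bounded below uniformly in $x$. On this event $\nabla f\ge c_0$ throughout $[1,2]$. So $\Gamma(x,y)$ is bounded below by a positive constant. ∎
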